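# Minimax Dynamic Regret for Online Nonconvex Optimization with Blind Initialization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online nonconvex optimization when the losses may change arbitrarily and only the path length $P$ of their global minimizers is limited. Mulvaney-Kemp, Park, Jin and Lavaei gave a probabilistic dynamic regret bound for this problem. It requires Polyak-Łojasiewicz basins and small steps of a unique minimizer, and it leaves the regret of the search phase uncontrolled. We bound the entire regret without these requirements, using logarithmically many queries per round and logarithmically many stored points. In fixed dimension $n>\alpha$, the regret is $O(T^{1-\alpha/n}+T^{1-\alpha/(n+1)}P^{\alpha/(n+1)})$, where $\alpha=1$ for Lipschitz losses and $\alpha=2$ for smooth losses with interior minimizers. If basins of radius $r$ exist, the same algorithm has regret $O(r^{\alpha-n}(1+P/r))$ for every horizon $T$, however the minimizer jumps. Both rates are minimax optimal. If the minimizer also moves in small steps, one successful sample at a time without near-ties reduces the later regret to $O(1+P)$, with a leading constant arbitrarily close to the Lipschitz constant. Our lower bound shows that this last conclusion, and the earlier bound, fail if near-ties are unrestricted.**

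## I. Introduction

Many estimation and control tasks lead to a stream of nonconvex problems whose solutions drift over time. At each time $t=1,\dots,T$, a decision maker plays a point $x_t$ in a set $\mathbb S\subset\mathbb R^n$. An adversary who has seen $x_t$ then selects a loss $f_t$, which the decision maker may query. Let $x_t^*$ be a global minimizer of $f_t$, with value $f_t^*$. The dynamic regret and the path length are

$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big),\qquad P_T=\sum_{t=2}^T\Delta_t,\qquad \Delta_t=\|x_t^*-x_{t-1}^*\|. \tag{1}$$

The closest work is that of Mulvaney-Kemp, Park, Jin and Lavaei [1]. They assume smooth losses with unique minimizers and gradients bounded by $M_1$. Each minimizer has a *target set*, which contains a feasible ball of radius $r$ and on which a proximal Polyak-Łojasiewicz (PL) inequality [2] holds. They also assume *steadiness*, meaning $\Delta_t\le\bar r<r$. Their algorithm draws $q$ random starting points per round and may hold about $qt$ trajectories at time $t$. Let $p_t$ be the relative volume of the target set. Their Theorem 3 states that, with probability at least $1-\prod_{t\le\bar T}(1-p_t)^q$,

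$$\mathbf{Reg}_T\le \mathbf{Reg}_{\bar T-1}+\frac{M_1}{1-\theta}\Big(\rho+\sum_{t=\bar T+1}^T\Delta_t\Big), \tag{2}$$

where $\theta<1$ is a contraction factor and $\rho$ is at most the diameter of $\mathbb S$. The term $\mathbf{Reg}_{\bar T-1}$ is not estimated.

Other bounds in terms of the path length or its squared version rely on convexity-type conditions [3]–[5], on a good initial point [6], or on global minima that are clearly better than all local ones [7]. For general nonconvex losses, dynamic regret has been bounded through the variation of the functions [8], [9] and, in stochastic Lipschitz bandits, through significant shifts [10]. These results do not let the adversary respond to the action. Moreover, the function variation can be of order $T$ when $P_T=0$. The recent papers [11], [12] measure stationarity instead of global optimality. For a single fixed Hölder function, the cumulative rate $T^{1-\alpha/n}$ is known [13].

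Our first contribution is one algorithm with three guarantees (Theorem 1). It needs neither $T$ nor $P_T$.

- With no PL inequality, steadiness or uniqueness, its regret is sublinear whenever $P_T=o(T)$.
- With basins but no steadiness, its regret bound does not depend on $T$.
- With basins and steadiness, it satisfies a bound of the form (2), in which the search phase is covered by the first two guarantees. The probability counts only the times without near-ties.

Our second contribution is a matching lower bound (Theorem 2). To our knowledge, the minimax rates were not known before. The lower bound also shows that (2) cannot hold as stated in the model of [1], so the restriction on near-ties is not an artifact of our analysis.

Section II collects facts about a single time step. Section III presents the algorithm, its analysis and the lower bound, and Section IV concludes.

### A. Notations

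The norm is Euclidean, $B(x,\rho)$ is a closed ball, and $\Pi_{\mathbb S}$ is the projection onto $\mathbb S$. The letter $C$ denotes absolute constants. Arithmetic is exact, and all functions and strategies are measurable. Theorem numbers for [1], and our comments on it, refer to its preprint version.

## II. Results for a Single Time Step

### A. Structure of the Problem

The following conditions hold throughout.

1) The set $\mathbb S$ is compact and convex, with nonempty interior and diameter $D$.

2) For known $G>0$ and $\alpha\in\{1,2\}$, each $f_t$ comes with a global minimizer $x_t^*$ such that
$$f_t(x)-f_t^*\le G\|x-x_t^*\|^\alpha\qquad\forall x\in\mathbb S. \tag{3}$$

3) The adversary chooses $(f_t,x_t^*)$ knowing $x_t$ and the whole past, but not the samples drawn afterwards.

Condition (3) holds with $\alpha=1$ for $G$-Lipschitz losses. It holds with $\alpha=2$ and $G=L/2$ for $L$-smooth losses with interior minimizers. In [1] it holds with $(\alpha,G)=(1,M_1)$, and also with $(2,M_2)$, where $M_2$ is the constant in Assumption 1 of that paper.

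Shrinking $\mathbb S$ toward a point $x\in\mathbb S$ by the factor $\rho/D$ shows that

$$\mathrm{Vol}(B(x,\rho)\cap\mathbb S)\ge(\rho/D)^n\,\mathrm{Vol}(\mathbb S),\qquad 0<\rho\le D. \tag{4}$$

### B. Local Solvers and Basins

Fix $r\in(0,D]$ and tolerances $\varepsilon_t>0$ with $\sum_t\varepsilon_t\le r/2$. A *local solver* is a deterministic map $A_t:\mathbb S\to\mathbb S$ computed from queries to $f_t$. The identity map is allowed.

**Definition 1.** (Basin and separation) The *basin* at time $t$ is
$$\mathcal K_t=\{x\in\mathbb S:\|A_t(x)-x_t^*\|\le\varepsilon_t\}.$$
Time $t$ is *separated* if every $x\in\mathbb S$ with $f_t(x)\le f_t^*+2G\varepsilon_t^\alpha$ belongs to $\mathcal K_t$.

The next assumption is used only where stated.

**Assumption 1.** (Robust basins) For all $t$, $B(x_t^*,r)\cap\mathbb S\subseteq\mathcal K_t$.

This covers the setting of [1]. By [1, Theorems 1 and 2], a target set is invariant under projected gradient descent with a suitable step size $s$. On that set, each step multiplies $f_t-f_t^*$ by at most $1-\mu s$, and $f_t(x)-f_t^*\ge\frac\mu2\|x-x_t^*\|^2$. Hence $\mathcal K_t$ contains the target set if $A_t$ performs at least
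$$(\mu s)^{-1}\log\big(2GD^\alpha/(\mu\varepsilon_t^2)\big)$$
steps. For $\varepsilon_t=(r-\bar r)/(4t^2)$, this number is logarithmic in $t$.

### C. A Curve Through the Feasible Set

The Hilbert curve is a surjection $h:[0,1]\to[0,1]^n$ with $\|h(u)-h(v)\|\le2\sqrt{n+3}\,|u-v|^{1/n}$; see [14], where it is used for static global optimization. Choose $b$ with $\mathbb S\subseteq b+D[0,1]^n$, and define
$$\gamma(u)=\Pi_{\mathbb S}\big(b+D\,h(2\,\mathrm{dist}(u,\mathbb Z))\big),\qquad H=64\sqrt n\,D.$$
Then $\gamma$ maps each interval $[k,k+1)$ onto $\mathbb S$. Since the projection is nonexpansive,

$$\|\gamma(u)-\gamma(v)\|\le\tfrac H8|u-v|^{1/n}. \tag{5}$$

## III. Online Sweeping with Random Exploration

We consider three scenarios, all with blind initialization:

1) Scenario 1: only the conditions of Section II-A hold.
2) Scenario 2: Assumption 1 holds as well.
3) Scenario 3: in addition, the minimizer is steady.

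The rates for the first two scenarios are

$$\Phi(T,P)=H^\alpha\Big[T^{1-\frac\alpha n}+T^{1-\frac\alpha{n+1}}\Big(\frac PH\Big)^{\frac\alpha{n+1}}\Big],\qquad \Psi(P)=r^\alpha\Big(\frac Hr\Big)^n\Big(1+\frac Pr\Big).$$

In the proofs of upper bounds we rescale the losses so that $G=1$, and we write $P=P_T$.

### A. The Algorithm

The algorithm separates estimating the optimal value from choosing the action. Probes $y^j$, one for each scale $\rho_j=D2^{-j}$, help to produce an estimate $\hat f_t\ge f_t^*$. By (3), any excess of $f_t(x)$ over $\hat f_t$ certifies a ball around $x$ that does not contain $x_t^*$. Two *sweeps* move along $\gamma$ at speeds set by these certificates. We will show that every full lap forces the minimizer to move.

The action is chosen among the two sweeps and a *tracker*, which is replaced only when a sample beats it by a margin. Excluding balls in this way goes back to Piyavskii [15], and random search with an acceptance margin to Matyas [16]. The selection rule adapts the cost balancing used to combine online algorithms [17].

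---

**Algorithm 1** Online Sweeping with Random Exploration

**Require:** $r$, $(\varepsilon_t)$, an integer $q\ge1$, and $\eta\in(0,1]$.

Set $\lambda_0=1$, $\lambda_1=\lambda_2=\eta/2$, $c_0=c_1=c_2=0$, $u_1=1$ and $v_1=0$. Initialize $x_1^{(0)},x_1^{(1)},x_1^{(2)}$ and all probes at $\gamma(0)$. Probe $j\ge1$ is *active* at time $t$ if $2^{jn}\le t$.

**For** $t=1,2,\dots$:

1. Play $x_t=x_t^{(i_t)}$, where $i_t\in\operatorname{argmin}_i c_i$.
2. Set $z=A_t(x_t^{(0)})$. Let $\hat f_t$ be the least value of $f_t$ at $z$, at the three points $x_t^{(i)}$, and at the active probes.
3. Set $\ell_t^{(i)}=f_t(x_t^{(i)})-\hat f_t$ for $i=0,1,2$. Add $\ell_t^{(i_t)}/\lambda_{i_t}$ to $c_{i_t}$.
4. Draw $w^1,\dots,w^q$ independently and uniformly from $\mathbb S$.
5. *(Probes)* For each active $j$, replace $y^j$ by $w^1$ if $f_t(w^1)<f_t(y^j)-G\rho_j^\alpha$.
6. *(Tracker)* For $k=1,\dots,q$ in turn, replace $z$ by $A_t(w^k)$ if $f_t(A_t(w^k))<f_t(z)-G\varepsilon_t^\alpha$. Then set $x_{t+1}^{(0)}=A_t(z)$.
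7. *(Coarse sweep)* Let $d=(\ell_t^{(1)}/G)^{1/\alpha}$. Set $u_{t+1}=u_t+(d/H)^n$ if $(d/H)^n>u_t/t$, and $u_{t+1}=u_t$ otherwise. Set $x_{t+1}^{(1)}=\gamma(u_{t+1})$.
8. *(Fine sweep)* Let $d=(\ell_t^{(2)}/G)^{1/\alpha}$ and $v_{t+1}=v_t+d\max\{d,r\}^{n-1}/H^n$. Set $x_{t+1}^{(2)}=A_t(\gamma(v_{t+1}))$ if this point is within distance $r$ of $\gamma(v_{t+1})$, and $x_{t+1}^{(2)}=\gamma(v_{t+1})$ otherwise.

---

Round $t$ uses $q+3$ solver calls and $q+O(1+n^{-1}\log t)$ further function values. The algorithm stores $O(1+n^{-1}\log t)$ points. In Scenario 1 we may take $A_t$ to be the identity, so no gradients are needed.

Write $e_t=\hat f_t-f_t^*$. Both $e_t$ and $\ell_t^{(i)}$ are nonnegative, and

$$\ell_t^{(i)}+e_t=f_t(x_t^{(i)})-f_t^*\le G\|x_t^{(i)}-x_t^*\|^\alpha\le GD^\alpha. \tag{6}$$

**Lemma 1.** (Balancing) For every interval of times $J$ and every $i\in\{0,1,2\}$,
$$\sum_{t\in J}\ell_t^{(i_t)}\le\frac{1+\eta}{\lambda_i}\Big(\sum_{t\in J}\ell_t^{(i)}+GD^\alpha\Big)+3GD^\alpha.$$

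*Proof:* Let $m=\min_jc_j$, which is nondecreasing in time. A counter grows only when it equals $m$, so $m\le c_j\le m+D^\alpha/\lambda_j$ at all times. Write $\partial$ for the increase over $J$. Then
$$\partial c_j\le\partial m+D^\alpha/\lambda_j,\qquad \partial m\le\partial c_i+D^\alpha/\lambda_i.$$
The left side of the claim equals $\sum_j\lambda_j\,\partial c_j\le(1+\eta)\partial m+3D^\alpha$. It remains to use $\lambda_i\,\partial c_i\le\sum_{t\in J}\ell_t^{(i)}$. □

### B. Scenario 1 - Arbitrary landscapes

**Lemma 2.** (Coarse sweep) If $n>\alpha$, then $\sum_{t\le T}\ell_t^{(1)}\le CG\,\Phi(T,P_T)$.

*Proof:* Let $d_t=(\ell_t^{(1)})^{1/\alpha}$. By (6), $d_t\le\|\gamma(u_t)-x_t^*\|\le D$, so each step of $u$ is at most $1/64$. For an integer $1\le k<u_{T+1}$, let $t_k$ be the time with $u_{t_k}\le k<u_{t_k+1}$.

Suppose that $k+1<u_{T+1}$. Choose $\xi\in[k,k+1)$ with $\gamma(\xi)=x_{t_k}^*$, and let $t$ satisfy $u_t\le\xi<u_{t+1}$. Then $t_k\le t\le t_{k+1}$, and the sweep advances at time $t$. By (5), $\|\gamma(u_t)-x_{t_k}^*\|\le d_t/8$. Since $u_t\ge63k/64$,
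$$\sum_{t_k<\tau\le t_{k+1}}\Delta_\tau\ \ge\ \|x_t^*-x_{t_k}^*\|\ \ge\ \tfrac78d_t\ \ge\ \tfrac78H(u_t/t)^{1/n}\ \ge\ \tfrac H2(k/T)^{1/n}.$$
The number $m$ of such $k$ is at least $u_{T+1}-2$. Summing over them gives $P\ge\frac H4m^{1+1/n}T^{-1/n}$. The same argument applies to every horizon $t\le T$. Thus $u_{t+1}\le2+(4P/H)^{n/(n+1)}t^{1/(n+1)}$, and

$$\Big(\frac{u_{t+1}}t\Big)^{\alpha/n}\le\Big(\frac2t\Big)^{\alpha/n}+\Big(\frac{4P}{Ht}\Big)^{\alpha/(n+1)}. \tag{7}$$

When the sweep does not advance, $d_t^\alpha\le H^\alpha(u_t/t)^{\alpha/n}$. By (7) and $\alpha/n\le2/3$, these terms sum to at most $C\Phi$.

Over the advancing times, $\sum d_t^n\le H^nu_{T+1}$. Hölder's inequality bounds their contribution by $H^\alpha T(u_{T+1}/T)^{\alpha/n}$, which is at most $C\Phi$ by (7). □

### C. Scenario 2 - Basins without steadiness

The fine sweep advances even on small losses. Near the minimizer, the local solver ensures that such losses are paid for by movement of the minimizer.

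**Lemma 3.** (Fine sweep) If $n\ge\alpha$ and Assumption 1 holds, then $\sum_{t\le T}\ell_t^{(2)}\le6G\,\Psi(P_T)$.

*Proof:* Let $d_t=(\ell_t^{(2)})^{1/\alpha}$ and $m_t=\max\{d_t,r\}$. Each step of $v$ is at most $(m_t/H)^n<1$. For an integer $1\le k<v_{T+1}$, define $t_k$ by $v_{t_k}\le k<v_{t_k+1}$. Then $2\le t_1<t_2<\cdots$. We claim that, whenever $k+2<v_{T+1}$,

$$V_k:=\sum_{t=t_k}^{t_{k+2}}(\Delta_t+\varepsilon_{t-1})\ge r/2. \tag{8}$$

Suppose not. Choose $\xi\in[k,k+1)$ with $\gamma(\xi)=x_{t_k}^*$. Let $J$ be the set of times $t$ for which $[v_t,v_{t+1})$ meets $[\xi,\xi+(r/H)^n]$. Then $J\subseteq[t_k,t_{k+2}]$.

For $t\in J$ we have $|v_t-\xi|\le(m_t/H)^n$, so $\|\gamma(v_t)-x_{t_k}^*\|\le m_t/8$. By (6) and step 8,
$$d_t\le\|x_t^{(2)}-x_t^*\|\le r+m_t/8+r/2,$$
which forces $m_t\le2r$. Consequently,
$$\|\gamma(v_t)-x_{t-1}^*\|+\varepsilon_{t-1}\le r/4+V_k<r.$$
By Assumption 1, $A_{t-1}(\gamma(v_t))$ is within $\varepsilon_{t-1}$ of $x_{t-1}^*$. It is therefore within $r$ of $\gamma(v_t)$, and so it equals $x_t^{(2)}$. This gives $d_t\le\Delta_t+\varepsilon_{t-1}<r$.

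The steps taken at times in $J$ thus total at most $V_kr^{n-1}/H^n<(r/H)^n$. But they cover an interval of length $(r/H)^n$. This contradiction proves (8).

Each time occurs in at most three of the sums $V_k$. Hence $(v_{T+1}-3)r/2\le3(P+r/2)$, that is, $v_{T+1}\le6(1+P/r)$. Finally, $1\le\alpha\le n$ gives
$$d_t^\alpha\le r^{\alpha-n}d_tm_t^{n-1}=r^{\alpha-n}H^n(v_{t+1}-v_t).$$
Summing over $t$ proves the lemma. □

### D. Scenario 3 - Steady minimizers

**Lemma 4.** (Tracking) Under Assumption 1, $\|x_{t+1}^{(0)}-x_t^*\|\le\varepsilon_t$ in each of the following cases:

i) $x_t^{(0)}\in\mathcal K_t$, in which case also $e_t\le G\varepsilon_t^\alpha$;

ii) $e_t>2G\varepsilon_t^\alpha$ and $w^1\in\mathcal K_t$;

iii) time $t$ is separated and some $w^k\in\mathcal K_t$.

*Proof:* It suffices to show that $z\in\mathcal K_t$ after the comparisons in step 6. If $z$ is ever within $\varepsilon_t$ of $x_t^*$, then $f_t(z)\le f_t^*+\varepsilon_t^\alpha$. Such a point is never replaced, and it lies in $\mathcal K_t$ by Assumption 1.

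In case i), this holds from step 2 onward. In case ii), $f_t(z)\ge\hat f_t>f_t^*+2\varepsilon_t^\alpha$, so $A_t(w^1)$ is accepted and the same reasoning applies. In case iii), $f_t(z)\le f_t^*+2\varepsilon_t^\alpha$ after the $k$th comparison. Later replacements only lower this value, so separation gives $z\in\mathcal K_t$. □

If the conclusion of Lemma 4 holds at time $t$ and $\Delta_{t+1}\le r-\varepsilon_t$, then case i) holds at time $t+1$. Under steadiness the tracker is therefore never lost, whatever near-ties occur later.

### E. Dynamic Regret Bounds

The last ingredient bounds the error of the estimates $\hat f_t$.

**Lemma 5.** (Value estimation) Let $n>\alpha$, $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\sum_{t\le T}e_t\le CG\,\Phi(T,P_T)\log(2/\delta).$$
Under Assumption 1, the same statement holds with $\Psi(P_T)$ in place of $\Phi(T,P_T)$.

*Proof:* See Appendix A.

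**Theorem 1.** Let $T\ge1$ and $\delta\in(0,1)$. Algorithm 1 has the following guarantees.

**(a)** If $n>\alpha$, then with probability at least $1-\delta$,
$$\mathbf{Reg}_T\le CG\,\big(\eta^{-1}+\log(2/\delta)\big)\,\Phi(T,P_T).$$

**(b)** If $n>\alpha$ and Assumption 1 holds, then with probability at least $1-\delta$,
$$\mathbf{Reg}_T\le CG\,\big(\eta^{-1}+\log(2/\delta)\big)\,\Psi(P_T).$$

**(c)** Let $1\le t_0\le\bar T\le T$. Suppose that Assumption 1 holds and that $\Delta_t\le r-\varepsilon_{t-1}$ for $t_0<t\le T$. Let $p_t\ge0$ be numbers such that, whenever $p_t>0$, time $t$ is almost surely separated with $\mathrm{Vol}(\mathcal K_t)\ge p_t\mathrm{Vol}(\mathbb S)$. Then

$$\mathbb P\Big[\mathbf{Reg}_T\le\mathbf{Reg}_{\bar T}+(1+\eta)G\sum_{t=\bar T+1}^T\Delta_t^\alpha+7GD^\alpha\Big]\ \ge\ 1-\prod_{t=t_0}^{\bar T}(1-p_t)^q. \tag{9}$$

*Proof:* By (6), $\mathbf{Reg}_T=\sum_t\ell_t^{(i_t)}+\sum_te_t$. For (a), combine Lemma 1 for $i=1$ with Lemmas 2 and 5, and use $D^\alpha\le\Phi$. For (b), combine Lemma 1 for $i=2$ with Lemmas 3 and 5, and use $D^\alpha\le\Psi$.

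For (c), recall that the samples at time $t$ are drawn after $f_t$ is chosen. Conditionally on the past, case iii) of Lemma 4 therefore fails with probability at most $(1-p_t)^q$. With the probability in (9), it holds at some time in $[t_0,\bar T]$.

On that event, induction with case i) gives $\|x_t^{(0)}-x_t^*\|\le\Delta_t+\varepsilon_{t-1}\le D$ for $\bar T<t\le T$. Hence

$$\sum_{t=\bar T+1}^T\big(f_t(x_t^{(0)})-f_t^*\big)\le\sum_{t=\bar T+1}^T\big(\Delta_t^\alpha+2D^{\alpha-1}\varepsilon_{t-1}\big)\le\sum_{t=\bar T+1}^T\Delta_t^\alpha+D^\alpha. \tag{10}$$

By Lemma 1 for $i=0$ and $e_t\ge0$, the regret after time $\bar T$ is at most $1+\eta$ times the left side of (10), plus $5D^\alpha$. This gives (9). □

Parts (a) and (b), applied at the horizon $\bar T$, bound the search term $\mathbf{Reg}_{\bar T}$ in (9). For $\alpha=1$, the bound (9) has the form (2). For $\alpha=2$, it involves the squared path length of [4]. A time with $\mathcal K_t=\mathbb S$ is automatically separated. One such time makes (9) hold with probability one, which confirms the observation of [1] that a single easy problem suffices.

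Separation can be traded for memory against a weaker adversary. Call the adversary *non-anticipating* if it sees all earlier rounds, including the queries, but not the random choice of $x_t$.

**Proposition 1.** Let the adversary be non-anticipating. Suppose that Assumption 1 holds, that $\Delta_t\le r-\varepsilon_{t-1}$ for all $t\ge2$, and that $\mathrm{Vol}(\mathcal K_t)\ge p_t\mathrm{Vol}(\mathbb S)$ for given numbers $p_t\ge0$. There is an algorithm with $qt$ solver calls at time $t$ such that, for all $\bar T\le T$ and $\delta\in(0,1)$,
$$\mathbf{Reg}_T\le\mathbf{Reg}_{\bar T}+(1+\eta)G\sum_{t=2}^T\Delta_t^\alpha+\frac{CGD^\alpha}\eta\log\frac{2q\bar T}\delta$$
with probability at least $1-\delta-\prod_{t\le\bar T}(1-p_t)^q$.

*Proof:* See Appendix B.

### F. Optimality of the Bounds

Let $\mathbb S=B(0,D/2)$ and $D_0=D/900$. For $P\ge0$ and $0<R\le D_0$, put
$$N_R=(D_0/R)^n(1+P/R).$$

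**Theorem 2.** (Lower bound) Consider a randomized algorithm that observes values and gradients at no more than $K<\infty$ points in each of $T$ rounds. It may know all the parameters.

**(i)** There is a randomized adversary such that, with probability at least $3/4$,
$$\mathbf{Reg}_T\ge\tfrac1{256}GR^\alpha\min\{T,N_R\}.$$

**(ii)** There is a non-anticipating adversary such that
$$\mathbb E\,\mathbf{Reg}_T\ge\tfrac1{1024}GR^\alpha\min\{T,\lfloor N_R/K\rfloor\}.$$

Both adversaries always satisfy (3), $P_T\le P$ and $\Delta_t\le R/4$. Each loss has a unique global minimizer and gradient norm at most $GR^{\alpha-1}$. It is $L$-smooth with $L=\frac34GR^{\alpha-2}$. Its target set in the sense of [1], with $\mu=L/3$, contains $B(x_t^*,R)$.

*Proof:* See Appendices C and D.

**Corollary 1.** Fix $n>\alpha$, and let $P\le DT$ and $r\le D_0$. Allow any finite query budget that is sufficient to run Algorithm 1. Over adversaries with $P_T\le P$, the minimax expected regret under (3) is
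$$\Theta\big(G\,\Phi(T,P)\big).$$
Now also require $L$-smooth losses whose target sets, with PL parameter $\mu$, contain $B(x_t^*,r)\cap\mathbb S$. If $L\ge Gr^{\alpha-2}$ and $\mu\le GD^{\alpha-2}/4$, the minimax expected regret is
$$\Theta\big(G\min\{\Phi(T,P),\Psi(P)\}\big).$$
The constants depend only on $n$.

*Proof:* For the upper bounds, take $\eta=1$ and integrate the tail bounds in Theorem 1(a) and (b).

For the lower bounds, put
$$R_*=D_0\max\{T^{-1/n},(P/(DT))^{1/(n+1)}\}\le D_0.$$
Then $N_{R_*}\ge T$, and $TR_*^\alpha$ is at least a constant times $\Phi(T,P)$. Theorem 2(i) with $R=R_*$ proves the first claim, and also the second when $r\le R_*$. If $r>R_*$, take $R=r$. Then $r^\alpha\min\{T,N_r\}\ge\min\{TR_*^\alpha,r^\alpha N_r\}$, and $r^\alpha N_r=(D_0/H)^n\Psi(P)$. □

When $N_R\ge K$, the bound in Theorem 2(ii) is within a factor $8K$ of the bound in (i). With logarithmically many queries per round, hiding the action from the adversary therefore saves at most a logarithmic factor in this range.

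**Remark 1.** (Near-ties and the bound (2)) Take $\alpha=2$, $r=R$ and $T=\lceil N_R\rceil$ in Theorem 2(i). The losses satisfy the assumptions of [1] on $\mathbb S$, with $M_1=GR$ and $\bar r=R/4$. Algorithm 2 of [1] makes a bounded number of queries in $T$ rounds, because the gap in its stopping test decays geometrically. So, with probability at least $3/4$,
$$\mathbf{Reg}_T\ge(D_0/R)^nM_1P/256.$$
On the other hand, take enough descent steps that $\theta\le1/2$. Since $p_t\ge(R/D)^n$, the bound (2) would give $\mathbf{Reg}_T\le C'+2M_1P$ with probability at least $1/2$, where $C'$ does not depend on $P$. These statements conflict when $(D_0/R)^n>512$ and $P$ is large.

The gap in [1] is that its Lemma 4 places a *stored* point in the target set, while the regret estimate needs the *played* point to be there. The two can differ when a spurious minimum nearly ties with the global one. The results of [1] for a fixed time step are not affected.

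## IV. Conclusion

We determined the minimax dynamic regret of online nonconvex optimization in terms of the path length of the minimizers, with and without local basins, in every fixed dimension $n>\alpha$. One algorithm with logarithmic memory attains both rates. It also tracks a steady minimizer after a single successful sample at a separated time.

Two questions remain open. The upper and lower bounds differ by dimension-dependent factors, of order $n^{\alpha/2}$ for $\Phi$ and $(C\sqrt n)^n$ for $\Psi$. We have also not determined the sharp rates for $n\le\alpha$.

## Appendix

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

### A. Proof of Lemma 5

*A counting bound.* Suppose that some times are declared *bad* before their samples are drawn, and that each bad time becomes a *success* with conditional probability at least $p$. Let $X_t$ and $Y_t$ count the bad times and the successes up to time $t$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the process $\exp(pX_t/2-Y_t)$ is a supermartingale. With $Z=\sup_{t\ge0}(pX_t/2-Y_t)$, we obtain

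$$X_T\le\tfrac2p(Y_T+Z),\qquad\mathbb P[Z>\zeta]\le e^{-\zeta}\quad(\zeta\ge0). \tag{11}$$

Note that $e_t$ is determined before the samples at time $t$ are drawn.

*One scale.* Fix $j\ge1$. Call $t$ bad if probe $j$ is active and $e_t>2\rho_j^\alpha$. Call it a success if also $\|w^1-x_t^*\|\le\rho_j/2$. By (4), we may take $p=(\rho_j/(2D))^n$.

At a success, $f_t(y^j)>f_t^*+2\rho_j^\alpha$ and $f_t(w^1)\le f_t^*+\rho_j^\alpha$, so $w^1$ replaces $y^j$. As long as the minimizer has travelled at most $\rho_j/2$ since then, the probe is within $\rho_j$ of it. During that period the probe cannot be replaced, and no time is bad. Therefore $Y_T\le1+2P/\rho_j$.

Let $N(R)=(H/R)^n(1+P/R)$. The probe is inactive for fewer than $2^{jn}$ rounds, so (11) gives

$$\#\{t\le T:e_t>2\rho_j^\alpha\}\le5N(\rho_j)+2(H/\rho_j)^nZ_j, \tag{12}$$

where $\mathbb P[Z_j>\zeta]\le e^{-\zeta}$.

*All scales.* Fix a deterministic $R_0>0$. Number the scales $\rho_j>R_0$ as $l=0,1,\dots$, starting from the finest, so that scale $l$ is at least $2^lR_0$. With probability at least $1-\delta/2$, each of them satisfies $Z_j\le\log(2^{l+2}/\delta)$.

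Let $R\ge R_0$. If $e_t>8R^\alpha$, then $2\rho_j^\alpha<e_t\le2\rho_{j-1}^\alpha\le8\rho_j^\alpha$ for some $j\ge1$, and this $j$ has $\rho_j>R$. Multiply (12) by $8\rho_j^\alpha$ and sum over these scales. The sums converge geometrically because $n-\alpha\ge1$. On the event above, simultaneously for all $R\ge R_0$,

$$\sum_{t\le T:\ e_t>8R^\alpha}e_t\le CR^\alpha N(R)+CR_0^\alpha(H/R_0)^n\log(2/\delta). \tag{13}$$

*The first claim.* Take $R_0=HT^{-1/n}$ and $R=\max\{R_0,H(P/(HT))^{1/(n+1)}\}$. Then $N(R)\le2T$ and $TR^\alpha\le\Phi$. The times omitted from (13) contribute at most $8TR^\alpha$, which proves the claim.

*The second claim.* Take $R=R_0=r$, so that the right side of (13) is at most $C\Psi\log(2/\delta)$. The times with $e_t\le2\varepsilon_t^\alpha$ contribute at most $r^\alpha$ in total.

Now call $t$ bad if $e_t>2\varepsilon_t^\alpha$, and a success if also $w^1\in\mathcal K_t$. By Assumption 1 and (4), we may take $p=(r/D)^n$. By cases ii) and i) of Lemma 4, no bad time follows a success until some $\Delta_t$ exceeds $r/2$. Hence $Y_T\le1+2P/r$.

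By (11), with probability at least $1-\delta/2$ there are at most $CN(r)\log(2/\delta)$ bad times. Each one that is not covered by (13) contributes at most $8r^\alpha$. Since $r^\alpha N(r)=\Psi$, the claim follows. □

### B. Proof of Proposition 1

We use the sleeping-experts update of [18]. Each of the $q$ samples $w$ drawn at time $\tau$ starts a trajectory $a$, with $x_{\tau+1}^a=A_\tau(w)$ and $x_{t+1}^a=A_t(x_t^a)$ for $t>\tau$. Its initial weight is $1/(q\tau(\tau+1))$. The initial weights of all present and future trajectories sum to $1$.

Play any point at time $1$. At time $t\ge2$, play $x_t^{a_t}$, where $a_t$ is an existing trajectory drawn with probability proportional to its weight. For existing trajectories, put
$$g_t(a)=\big(f_t(x_t^a)-\min_{a'}f_t(x_t^{a'})\big)/D^\alpha\in[0,1],$$
and multiply the weight of $a$ by $(1+\eta)^{g_t(a_t)/(1+\eta)-g_t(a)}$.

Let $\bar g$ be the weighted mean of $g_t$. By convexity, the weighted mean of $(1+\eta)^{-g_t(a)}$ is at most $1-\eta\bar g/(1+\eta)$. Since the adversary is non-anticipating, the conditional expectation of $(1+\eta)^{g_t(a_t)/(1+\eta)}$ is at most $1+\eta\bar g/(1+\eta)$. The product of these bounds is at most $1$. So the total weight is a supermartingale, and with probability at least $1-\delta$ it never exceeds $1/\delta$.

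On that event, every trajectory $a$ started at a time $\tau\le T$ satisfies
$$\sum_{t=\tau+1}^Tg_t(a_t)\le(1+\eta)\Big[\sum_{t=\tau+1}^Tg_t(a)+\frac{\log(q\tau(\tau+1)/\delta)}{\log(1+\eta)}\Big].$$
This remains true if $f_t^*$ replaces the minimum in the definition of $g_t$, since that adds the same nonnegative amount to both sums.

With probability at least $1-\prod_{t\le\bar T}(1-p_t)^q$, some sample at a time $\tau\le\bar T$ lies in $\mathcal K_\tau$. By induction, its trajectory satisfies $\|x_t^a-x_t^*\|\le\Delta_t+\varepsilon_{t-1}$ for all $t>\tau$. Bounding its regret as in (10) proves the proposition. □

### C. A Well with a Hidden Bottom

The construction nests perturbations at shrinking scales, in the tradition of [19]. Let $\mathbf e$ be the first coordinate vector, and define

$$\varphi_0(x)=\begin{cases}\|x\|^2/2,&\|x\|\le2,\\ 4-(4-\|x\|)^2/2,&2\le\|x\|\le4,\\ 4,&\|x\|\ge4.\end{cases}$$

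Let $\psi$ be a smooth function that equals $\langle\mathbf e,x\rangle$ on $B(0,1/2)$ and vanishes for $\|x\|\ge1$. Choose $a\in(0,1/4]$ with $a\|\nabla^2\psi\|\le1/2$ everywhere. Given signs $\sigma_0,\sigma_1,\dots\in\{\pm1\}$, set

$$b_j=\tfrac18(a/2)^j,\qquad o_0=0,\qquad o_{j+1}=o_j+\sigma_jab_j\mathbf e,\qquad U_j=B(o_j,b_j),$$

$$\varphi_{j+1}(x)=\varphi_j(x)-\sigma_jab_j^2\,\psi\big((x-o_j)/b_j\big).$$

The two possible positions of $U_{j+1}$ are disjoint, and both lie in $B(o_j,3b_j/8)$.

**Lemma 6.** Each $\varphi_j$ equals $\varphi_0$ for $\|x\|\ge1/8$. Its gradient is $\frac32$-Lipschitz and has norm at most $2$. It is $\frac12$-strongly convex on $B(0,2)$. Its unique minimizer is $o_j$, with value $-\kappa_j$, where $\kappa_j=\frac12\sum_{l<j}a^2b_l^2<1$.

*Proof:* The $l$th perturbation is supported in $U_l\subseteq U_0$ and is affine on $B(o_l,b_l/2)$. Its Hessian has norm at most $1/2$ and vanishes outside the annulus $b_l/2<\|x-o_l\|<b_l$. These annuli are disjoint. Since $\nabla\varphi_0$ is $1$-Lipschitz, the smoothness and strong convexity claims follow.

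Completing the square shows by induction that $\varphi_j(x)=\frac12\|x-o_j\|^2-\kappa_j$ on $U_j$. So $o_j$ is the unique minimizer on $B(0,2)$, while $\varphi_j\ge2$ outside that ball. Finally, the gradient norm is at most $2$ outside $U_0$, and at most $\frac32\cdot\frac14$ inside it. □

### D. Proof of Theorem 2

*The losses.* Let the *sites* $g_1,\dots,g_N$ form a maximal $9R$-separated subset of $B(0,D/4)$. Comparing volumes gives $N\ge(D/(36R))^n\ge25(D_0/R)^n$. Put $k=\lfloor2P/R\rfloor$. Since $k+1\ge\frac23(1+P/R)$ and $N_R\ge1$,

$$N(k+1)/8\ge2N_R\ge\lceil N_R\rceil. \tag{14}$$

Let $m=16KT$. Draw the signs $\sigma_0,\dots,\sigma_m$ and an index $I\in\{1,\dots,N\}$ independently and uniformly. Put $m_I=m+1$, and $m_i=m$ for $i\ne I$. At time $t$, site $i$ carries a well with center $g_{i,t}\in\{g_i,\ g_i+R\mathbf e/4\}$, and

$$f_t(x)=\frac{GR^\alpha}2\Big[4+\sum_{i=1}^N\Big(\varphi_{m_i}\big((x-g_{i,t})/R\big)-4\Big)\Big].$$

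The summands are supported in the disjoint balls $B(g_i,17R/4)\subset\mathbb S$. By Lemma 6, the unique global minimizer is $x_t^*=g_{I,t}+Ro_{m+1}$, and the stated gradient and smoothness bounds hold. Writing $\omega=\|x-x_t^*\|/R$, we have
$$f_t(x)-f_t^*\le\tfrac12GR^\alpha\min\{\tfrac34\omega^2,5\}\le GR^\alpha\omega^\alpha,$$
which is (3).

The sublevel set $\{f_t<GR^\alpha/2\}$ is the union of the open balls of radius $\sqrt2R$ around the centers. Each ball is invariant under gradient flow and under gradient steps of size at most $1/L$, because $f_t$ does not increase along the flow or along such a step. On the ball at site $I$, the loss is $(L/3)$-strongly convex. There the PL inequality holds, projections are inactive, and both methods converge to $x_t^*$. The target set of [1] therefore contains this ball, which contains $B(x_t^*,R)$. The coercivity assumed in [1] can be arranged by changing $f_t$ outside $\mathbb S$.

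Call $x_t$ a *miss* if it is at distance at least $R/8$ from every center. Since $f_t^*<0$, a miss has regret at least $GR^\alpha/256$.

*The adversaries.* For (i), site $i$ is *triggered* at time $t$ if $\|x_t-g_i\|<R/8$. Its center is then $g_i+R\mathbf e/4$, and otherwise it is $g_i$. Put $T'=\min\{T,\lceil N_R\rceil\}$.

For (ii), site $i$ is triggered at time $t$ if some query of that round lies in $B(g_i,17R/4)$. Each center is first placed by a fair coin. It is placed again by a fresh coin after every round in which its site is triggered. Put $T'=\min\{T,\lfloor N_R/K\rfloor\}$.

In both cases, site $I$ ignores all triggers after its first $k$. Hence $\Delta_t\le R/4$ and $P_T\le kR/2\le P$.

*A reference game.* Consider the game in which every well uses $\varphi_m$ and no trigger is ignored. Couple it to the real game by using the same signs, coins and random bits of the algorithm. The reference game is independent of $I$. We bound the probabilities of two events in its first $T'$ rounds.

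The first event is that site $I$ is triggered more than $k$ times. At most one site is triggered per round in (i), and at most $K$ in (ii). The expected number of triggers of site $I$ is thus at most $\lceil N_R\rceil/N$. By (14) and Markov's inequality, this event has probability at most $1/8$.

To define the second event, let the *depth* of a query at time $t$ be the largest $j\le m$ such that the query lies in some $g_{i,t}+RU_j$. The depth is $-1$ if there is no such $j$. The second event is that some query has depth $m$.

If a query has depth $j$, then its depth and its answer are determined by the signs with index at most $\min\{j,m-1\}$. Reveal these signs along with the answer. Condition on the coins and on the algorithm's random bits. The revealed signs always form a prefix, and the remaining signs stay independent and uniform.

Suppose that $\nu$ signs are known. The next query reveals more than $l$ new signs only if it lies in the copy of $U_{\nu+l}$ at the nearest site. That copy is uniformly distributed over $2^l$ disjoint balls, so this has probability at most $2^{-l}$. Each query therefore reveals at most two new signs in expectation. After a query of depth $m$, all $m$ signs are known. By Markov's inequality, the second event has probability at most $2KT/m=1/8$.

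The functions $\varphi_{m+1}$ and $\varphi_m$ agree, along with their gradients, outside $U_m$. If neither event occurs, induction over the queries shows that the two games have the same actions, centers and answers for $T'$ rounds. This happens with probability at least $3/4$.

*Conclusion.* In the reference game for (i), every action is a miss. So with probability at least $3/4$, the first $T'$ actions in the real game are misses. This proves (i).

In the reference game for (ii), the coins that fix the centers at time $t$ have influenced no earlier answer. They are therefore uniform given $x_t$. At the site nearest to $x_t$, at least one of the two possible centers is at distance at least $R/8$ from $x_t$. All other centers are at distance more than $4R$. Thus $x_t$ is a miss with probability at least $1/2$ in the reference game, and with probability at least $1/4$ in the real game. Summing over $t\le T'$ proves (ii). □
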